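# FAST DOUGLAS–RACHFORD SPLITTING VIA TIME SCALING FOR TRANSVERSAL PAIRS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the sum of two convex lower semicontinuous functions on a Hilbert space, using their proximal mappings separately. We assume that a primal-dual solution exists and that the pair is transversal: the minimizers of the linearly perturbed primal and dual problems are Lipschitz stable, with constant $K$, when one function is translated against the other. We give explicit oscillating step sizes $\lambda_k$, independent of the problem, for which the classical Douglas–Rachford algorithm has residual $\mathcal O(1/\sum_{j\le k}\lambda_j)$ at the end of each cycle of steps. This is the rate of the proximal algorithm applied to the sum. It can be made $\mathcal O(\exp(-k^\gamma))$ for any $\gamma<1/3$, and the iterates converge weakly. No commutativity, smoothness, or growth condition is needed. Transversality holds for separable convex programs with linear constraints in $\mathbb R^n$, and for the alternating direction splitting of elliptic problems with Lipschitz coefficients on convex or smooth planar domains. When $K$ is known, a variant has complexity linear in $K$ up to logarithmic factors. Up to these factors, this is optimal among deterministic methods.

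**Key words.** Douglas–Rachford algorithm, time scaling, nonsmooth convex optimization, alternating direction methods, monotropic programming, oracle complexity

**AMS subject classifications.** 47H05, 49M27, 65F10, 65K05, 90C25, 90C60

## 1. Introduction.

Let $\mathcal H$ be a real Hilbert space, and let $\Phi,\Psi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, and proper. The primal and dual objectives are
$$\Theta(x)=\Phi(x)+\Psi(x),\qquad G(u)=\Phi^*(u)+\Psi^*(-u).$$
We always assume that there is a Kuhn–Tucker pair $(x^*,u^*)$, that is, $u^*\in\partial\Phi(x^*)$ and $-u^*\in\partial\Psi(x^*)$. Then $x^*$ minimizes $\Theta$ and $u^*$ minimizes $G$. We study the Douglas–Rachford algorithm [6, 13] with variable steps $\lambda_k>0$:
$$(\mathrm{DR})_{\lambda_k}\qquad\begin{cases}y_k=\operatorname{prox}_{\lambda_k\Phi}(x_{k-1}+\lambda_ku_{k-1}),\\ x_k=\operatorname{prox}_{\lambda_k\Psi}(y_k-\lambda_ku_{k-1}),\\ u_k=u_{k-1}-(y_k-x_k)/\lambda_k.\end{cases}$$
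Its progress is measured by the two Kuhn–Tucker residuals
$$d_k=y_k-x_k,\qquad w_k=(x_{k-1}-x_k)/\lambda_k\in\partial\Phi(y_k)+\partial\Psi(x_k).$$

For a single function, large proximal steps give fast convergence. Güler [10] proved the rate $\mathcal O(1/\sum_{j\le k}\lambda_j)$. Attouch, Chbani, and Riahi [1] interpreted large steps as a rescaling of time, and obtained inertial proximal algorithms that achieve any prescribed power of $1/k$. The first direction proposed in [1, section 8] is to develop time scaling for splitting methods made of proximal blocks, such as Douglas–Rachford. The question matters because a large proximal step on $\Theta$ is about as hard as the original problem, whereas steps on $\Phi$ and $\Psi$ are often cheap at every size.

There are two obstacles, both made precise in section 7. First, for indicator functions the proximal mappings do not depend on the step, so an assumption on the relative position of $\Phi$ and $\Psi$ is unavoidable. Second, a step $\lambda$ on the primal problem is a step $1/\lambda$ on the dual problem. As a result, increasing steps cannot give a worst-case residual better than order $1/k$, even for scalar quadratics.

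We address the first obstacle by a transversality condition $(T_K)$, stated in Definition 2.1. We address the second by letting the time scale oscillate. The $m$th *cycle* runs through the $4m$ step sizes
$$2,\ 4,\ \dots,\ 2^m,\ \dots,\ 4,\ 2,\ 1,\ \tfrac12,\ \dots,\ 2^{-m},\ \dots,\ \tfrac12,\ 1,\tag{1.1}$$
and uses each of them $N_m$ times in a row. It ends at iteration $k_m=\sum_{j\le m}4jN_j$.

To illustrate our results, take $N_m=m^2$, so that $k_m=m^2(m+1)^2$. For every pair that satisfies $(T_K)$ for some $K$, and every starting point, we prove that
$$\|d_k\|+\|w_k\|+|\Phi(y_k)+\Psi(x_k)-\min\Theta|=\mathcal O\big(2^{-k^{1/4}}\big)\qquad\text{for }k=k_m\to+\infty,$$
and that $(x_k,u_k)$ converges weakly to a primal-dual solution. Rates of this kind are classical for commuting linear operators. To our knowledge they were not known for nonsmooth, noncommuting pairs without a growth condition.

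Section 2 introduces the transversality condition and relates the algorithm to two rescaled gradient flows. Section 3 proves the rates, and section 4 the convergence of the iterates. Section 5 verifies the condition for two classes of problems and compares our results with earlier work. Section 6 improves the dependence on $K$, and section 7 gives lower bounds. Section 8 lists open questions. Two auxiliary lemmas are in the appendix.

## 2. Douglas–Rachford splitting as a pair of rescaled dynamics.

### 2.1. States and symmetries.

A *state* is a quadruple $p=(x,u,d,w)\in\mathcal H^4$ such that
$$-u\in\partial\Psi(x),\qquad u+w\in\partial\Phi(x+d).$$
We set
$$\rho_\lambda(p)=\big(\|d\|^2+\lambda^2\|w\|^2\big)^{1/2},\qquad r(p)=\rho_1(p),\qquad D(p)=\big(\|x-x^*\|^2+\|u-u^*\|^2\big)^{1/2}.$$
The subgradient inequalities give, for every state,
$$\langle u^*,d\rangle\le\Phi(x+d)+\Psi(x)-\min\Theta\le\langle u,d\rangle+\langle w,x+d-x^*\rangle.\tag{2.1}$$

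By the optimality conditions of the two proximal steps, $p_k=(x_k,u_k,d_k,w_k)$ is a state for $k\ge1$, and
$$x_k=x_{k-1}-\lambda_kw_k,\qquad u_k=u_{k-1}-d_k/\lambda_k.\tag{2.2}$$
Two transformations preserve states and the relations (2.2).

- *Duality* replaces $(\Phi,\Psi)$ by $(\Phi^*,\Psi^*(-\,\cdot))$, the state $(x,u,d,w)$ by $(u,x,w,d)$, and $\lambda_k$ by $1/\lambda_k$. It exchanges $\Theta$ and $G$.
- *Scaling* by $\lambda>0$ replaces $(\Phi,\Psi)$ by $(\lambda\Phi,\lambda\Psi)$, the state by $(x,\lambda u,d,\lambda w)$, and $\lambda_k$ by $\lambda_k/\lambda$.

### 2.2. The transversality condition.

**DEFINITION 2.1.** *Let $K\ge1$. The pair $(\Phi,\Psi)$ is transversal with constant $K$ if every state satisfies*
$$(T_K)\qquad\operatorname{dist}\big(x,(\partial\Theta)^{-1}(w)\big)\le K\|d\|,\qquad\operatorname{dist}\big(u,(\partial G)^{-1}(d)\big)\le K\|w\|.$$

In a state, $x$ minimizes $\Phi(\cdot+d)+\Psi-\langle w,\cdot\rangle$. The first inequality says that, when the translation $d$ is removed, there is a minimizer within distance $K\|d\|$ of $x$. The second is the same statement for the dual problem.

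The condition is invariant under duality and scaling. It says nothing about the growth of $\Theta$ near its minimizers. For example, it holds with $K=1$ for arbitrary $\Phi$ when $\Psi=0$.

The sets in $(T_K)$ are closed and convex, so the distances are attained. Hence (2.2) gives
$$x_k-x_{k-1}+\lambda_k\,\partial\Theta(x_k+e_k)\ni0,\qquad u_k-u_{k-1}+\lambda_k^{-1}\partial G(u_k+e_k^*)\ni0,$$
with $\|e_k\|\le K\|d_k\|$ and $\|e_k^*\|\le K\|w_k\|$. These are perturbed implicit discretizations of
$$\dot x(t)+\lambda(t)\,\partial\Theta(x(t))\ni0,\qquad\dot u(t)+\lambda(t)^{-1}\partial G(u(t))\ni0,$$
and each is perturbed by the residual of the other. This motivates (1.1): the first half of a cycle runs the primal flow for a long time, and the second half does the same for the dual flow. We must show that neither half undoes the work of the other.

### 2.3. Basic inequalities.

The first lemma is a form of the classical residual estimate. It does not use $(T_K)$.

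**LEMMA 2.2.** *Start from a state $p_0$, take $\lambda_k\equiv1$, and set $g_k=w_k-d_k$. Then, for $k\ge1$,*
$$r(p_k)\le\|g_k\|,\qquad r(p_k)^2+\|g_k-g_{k-1}\|^2\le r(p_{k-1})^2.$$

*Proof.* Monotonicity of $\partial\Psi$ and (2.2) give $\langle d_k,w_k\rangle\le0$, which is the first inequality. Monotonicity of $\partial\Phi$ gives $\langle g_k-w_{k-1},g_k+d_{k-1}\rangle\le0$. This can be rewritten as
$$\|g_k\|^2+\|g_k-g_{k-1}\|^2\le\|w_{k-1}\|^2+\|d_{k-1}\|^2,$$
and the second inequality follows. ∎

The next lemma compares the algorithm with exact proximal steps on the sum.

**LEMMA 2.3.** *Assume $(T_K)$. Let $W_0\in\partial\Theta(X_0)$, $X_k=\operatorname{prox}_{\lambda_k\Theta}(X_{k-1})$, and $W_k=(X_{k-1}-X_k)/\lambda_k$. Then $W_k\in\partial\Theta(X_k)$, $\|W_k\|\le\|W_0\|$, and*
$$\|x_k-X_k\|^2\le\|x_{k-1}-X_{k-1}\|^2+2K\lambda_k\|d_k\|\big(\|w_k\|+\|W_0\|\big).$$

*Proof.* Monotonicity gives $\langle W_{k-1}-W_k,W_k\rangle\ge0$, so $\|W_k\|\le\|W_{k-1}\|$. By (2.2),
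$$\|x_{k-1}-X_{k-1}\|^2\ge\|x_k-X_k\|^2+2\lambda_k\langle x_k-X_k,w_k-W_k\rangle.$$
Since $w_k\in\partial\Theta(x_k+e_k)$, the scalar product is at least $-\|e_k\|\,\|w_k-W_k\|$. ∎

We measure stationarity at the time scale $s>0$ by
$$\omega_s(x)=\inf\Big\{\big(\|W\|^2+\|x-X\|^2/s^2\big)^{1/2}:\ W\in\partial\Theta(X)\Big\}.$$
We define $\omega_s^*(u)$ in the same way, with $G$ in place of $\Theta$. The function $\omega_s$ is $1/s$-Lipschitz. As $s$ increases, $\omega_s(x)$ is nonincreasing and $s\,\omega_s(x)$ is nondecreasing. We have $\omega_s(x)\le\|x-x^*\|/s$. Under $(T_K)$, every state satisfies
$$\omega_s(x)\le r(p)\quad\text{and}\quad\omega_s^*(u)\le r(p)\qquad\text{for }s\ge K.\tag{2.3}$$

## 3. Fast convergence results.

From now on, $C$ denotes a universal constant that may change from line to line, and $a\vee b=\max(a,b)$.

### 3.1. Convergence rate of the residuals and the values.

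**THEOREM 3.1.** *Assume $(T_K)$. Let $(N_m)$ be a nondecreasing sequence of positive integers such that*
$$(H_N)\qquad\sum_m\frac1{N_m}<+\infty\qquad\text{and}\qquad N_{m+1}\le2N_m\ \text{ for all large }m.$$
*Run $(\mathrm{DR})_{\lambda_k}$ with the cycles (1.1), from any $(x_0,u_0)$, and set $\sigma_k=\sum_{j\le k}\lambda_j$. Then, for $k=k_m$,*
$$\begin{cases}\text{(i)}&r(p_k)\le\dfrac{\Gamma}{\sigma_k}\big(\|x_0-x^*\|+\|u_0-u^*\|\big),\\[2mm] \text{(ii)}&|\Phi(y_k)+\Psi(x_k)-\min\Theta|=\mathcal O(1/\sigma_k),\end{cases}$$
*where $\Gamma$ depends only on $K$ and on the sequence $(N_m)$.*

Summing (1.1) gives $N_m2^m\le\sigma_{k_m}\le6N_m2^m$. For $N_m=\lceil m^a\rceil$ with $a>1$, the index $k_m$ is of order $m^{a+2}$. Every rate $\mathcal O(\exp(-k^\gamma))$ with $\gamma<1/3$ is therefore obtained along the ends of the cycles, with steps that do not depend on $K$. The choice $a=2$ gives the example of the introduction.

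When $K$ is known, we obtain an explicit complexity bound.

**THEOREM 3.2.** *Assume $(T_K)$, and take $N_m=\lceil C_2K(K+m)\rceil$, where $C_2$ is a large enough universal constant. Start from a state $p_0$, let $\delta>0$, and set*
$$\ell=\ln\Big(3+\frac{r(p_0)+D(p_0)}{\delta}\Big).$$
*Then $(\mathrm{DR})_{\lambda_k}$ with the cycles (1.1) reaches $r(p_k)\le\delta$ within $C(K^2\ell^2+K\ell^3)$ iterations.*

One preliminary iteration produces a state from any starting point. We prove both theorems by studying first a run of equal steps, and then a whole cycle.

### 3.2. A block of equal steps.

The following definition lists the properties we need. It will be used again in section 6. Set $C_0=576$.

**DEFINITION 3.3.** *The passage from a state $p$ to a state $p'$ is a block of type $(\lambda,N,\eta,\varepsilon)$ if, with $\rho=\rho_\lambda(p)$, for all $s>0$,*
$$\begin{aligned}
\text{(B1)}\quad&\omega_s(x')^2\le(1+\eta)\,\omega_{s\vee N\lambda}(x)^2+\eta\,(N\rho/s)^2,\\
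&\omega_s^*(u')^2\le(1+\eta)\,\omega^*_{s\vee(N/\lambda)}(u)^2+\eta\,\big(N\rho/(\lambda s)\big)^2;\\
\text{(B2)}\quad&\|x'-x^*\|^2\le(1+\eta)\|x-x^*\|^2+\eta\,(N\rho)^2,\\
&\|u'-u^*\|^2\le(1+\eta)\|u-u^*\|^2+\eta\,(N\rho/\lambda)^2;\\
\text{(B3)}\quad&\rho_\lambda(p')^2\le C_0\big(\lambda^2\omega_{N\lambda}(x)^2+\omega^*_{N/\lambda}(u)^2\big)+\varepsilon\rho^2.
\end{aligned}$$

This definition is invariant under duality and scaling.

**PROPOSITION 3.4.** *Assume $(T_K)$ and $N\ge64K^2$. Starting from a state, $N$ Douglas–Rachford iterations with step $\lambda$ form a block of type $(\lambda,N,\eta,\varepsilon)$, with*
$$\eta=8K/N,\qquad\varepsilon=10^4(K^2/N)^{1/3}.$$
*Moreover, (B2) holds without the factors $1+\eta$.*

*Proof.* By scaling we may take $\lambda=1$. By duality, each estimate on $(x_k)$ has a counterpart for $(u_k)$. Set $\rho=r(p_0)$. By Lemma 2.2, $r(p_k)\le\rho$ for all $k$. Lemma 2.3 with $(X_0,W_0)=(x^*,0)$ then gives (B2) in the stated form.

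*Step 1: proof of (B1).* We show that, for integers $j\ge0$ and $n\ge K$, and all $s>0$,
$$\omega_s(x_{j+n})^2\le\omega_{s\vee n}(x_j)^2+8Kn\rho^2/s^2,\tag{3.1}$$
$$\|x_{j+n}-x_j\|\le3n\,\omega_n(x_j)+2\sqrt{Kn}\,\rho.\tag{3.2}$$
It suffices to treat $j=0$. We use the notation of Lemma 2.3.

Let $s\ge n$, and let $(X_0,W_0)$ run through a minimizing sequence for $\omega_s(x_0)$. By (2.3), $\|W_0\|\le\rho+o(1)$. Hence
$$\|W_n\|\le\|W_0\|,\qquad\|x_n-X_n\|^2\le\|x_0-X_0\|^2+4Kn\rho^2+o(1),$$
which gives (3.1). Since $\|X_n-X_0\|\le n\|W_0\|$, we also get
$$\|x_n-x_0\|\le2\|x_0-X_0\|+n\|W_0\|+2\sqrt{Kn}\,\rho+o(1).$$
For $s=n$, this gives (3.2).

Let $s<n$. By $(T_K)$, we can take $W_0=w_0$ and $\|X_0-x_0\|\le K\rho$. Then $\|x_n-X_n\|^2\le5Kn\rho^2$. Lemma A.1 gives
$$\|W_n\|\le\omega_n(X_0)\le\omega_n(x_0)+K\rho/n.$$
By (2.3), it follows that $\|W_n\|^2\le\omega_n(x_0)^2+3K\rho^2/n$. Using the pair $(X_n,W_n)$ in the definition of $\omega_s(x_n)$, we obtain (3.1).

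The case $j=0$, $n=N$ of (3.1) proves (B1).

*Step 2: stationarity at short time scales.* Fix $n=\lceil(KN)^{1/3}\rceil$. Since $N\ge64K^2$, we have $K\le n\le N/8$. Let $N/2\le k\le N$. By (3.1),
$$\omega_s(x_i)^2\le\omega_{2s}(x_{i-2s})^2+16K\rho^2/s\qquad\text{for integers }s\ge n,\ i\ge2s.$$
Let $\bar s$ be the largest of the numbers $n,2n,4n,\dots$ that is at most $k/4$. Starting from $i=k$, we apply the last inequality successively at each of these scales below $\bar s$. We arrive at the index $\bar k=k-2(\bar s-n)\ge k/2$, with
$$\omega_n(x_k)^2\le\omega_{\bar s}(x_{\bar k})^2+32K\rho^2/n.$$
We have $\bar s\le\bar k\le8\bar s$ and $\bar k\ge N/4$. One more application of (3.1) gives
$$\omega_{\bar s}(x_{\bar k})^2\le\omega_{N/4}(x_0)^2+64K\rho^2/n.$$
Thus $\omega_n(x_k)\le4\omega_N(x_0)+10\sqrt{K/n}\,\rho$. By (3.2),
$$\frac1n\|x_{k+n}-x_k\|\le12\,\omega_N(x_0)+32\sqrt{K/n}\,\rho.\tag{3.3}$$

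*Step 3: proof of (B3).* By Lemma 2.2, $\sum_i\|g_i-g_{i-1}\|^2\le\rho^2$. There are at least $N/(4n)$ disjoint windows $\{k+1,\dots,k+n\}$ with $N/2\le k\le N-n$. On one of them, this sum is at most $4n\rho^2/N$. Let $\bar g$ be the mean of the $g_i$ on that window. By the Cauchy–Schwarz inequality and (2.2),
$$\|g_{k+n}-\bar g\|\le\frac{2n\rho}{\sqrt N},\qquad n\bar g=(x_k-x_{k+n})-(u_k-u_{k+n}).$$
Lemma 2.2, inequality (3.3), and its dual now give
$$r(p_N)\le\|g_{k+n}\|\le12\big(\omega_N(x_0)+\omega_N^*(u_0)\big)+\Big(64\sqrt{K/n}+\frac{2n}{\sqrt N}\Big)\rho.$$
The coefficient of $\rho$ is at most $68(K^2/N)^{1/6}$. Squaring gives (B3). ∎

### 3.3. One cycle.

**PROPOSITION 3.5.** *There are universal constants $C_1\ge1$ and $0<\kappa\le1/(100C_1^2)$ with the following property. Assume $(T_K)$, and let*
$$N\ge K,\qquad m\eta\le\kappa,\qquad\varepsilon\le\kappa.\tag{3.4}$$
*Let $p'$ be obtained from a state $p$ by $4m$ blocks of types $(\lambda,N,\eta,\varepsilon)$, where $\lambda$ runs through (1.1). Write $r=r(p)$ and $D=D(p)$. Then each block starts from a state with $\rho_\lambda\le C_1(1\vee\lambda)r$, and*
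$$r(p')^2\le\frac{r^2}{32}+\frac{C_1D^2}{N^24^m},\tag{3.5}$$
$$D(p')^2\le\frac65D^2+C_1\eta N^24^mr^2.\tag{3.6}$$
*If (B2) holds without the factors $1+\eta$, then $6/5$ can be replaced by $1$.*

*Proof.* The constants $C$ below do not depend on $\kappa$, provided that $\kappa$ is small enough.

*Step 1: the residuals stay controlled.* Let $\mu_1,\dots,\mu_{2m}$ be the steps of the first half of the cycle, and put $\mu_{2m+1}=1$. Then $\mu_j\ge1$ and $\mu_{j+1}\ge\mu_j/2$. Let $p^j$ be the state after $j$ blocks. For $1\le j\le2m+1$, set
$$a_j=\omega_{N\mu_j}(x^{j-1})^2,\qquad b_j=\omega_N^*(u^{j-1})^2,\qquad h_j=\rho_{\mu_j}(p^{j-1})^2/\mu_j^2.$$
The primal variable is thus observed at the moving scale $N\mu_j$, and the dual variable at the fixed scale $N$. By (2.3), $a_1,b_1,h_1\le r^2$.

Apply (B1), with $s=N\mu_{j+1}$ for the primal variable and $s=N$ for the dual variable. Apply (B3), together with $\omega^*_{N/\mu_j}\le\mu_j\omega_N^*$. We obtain
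$$\begin{aligned}a_{j+1}&\le(1+\eta)a_j+4\eta h_j,\\ b_{j+1}&\le(1+\eta)b_j+\eta h_j,\\ h_{j+1}&\le4C_0(a_j+b_j)+4\varepsilon h_j.\end{aligned}\tag{3.7}$$

We claim that $a_j,b_j\le2r^2$ and $h_j\le32C_0r^2$. As long as these bounds hold, (3.7) gives
$$a_{j+1}\le a_j+C\eta r^2,\qquad b_{j+1}\le b_j+C\eta r^2.\tag{3.8}$$
It also gives $h_{j+1}\le32C_0r^2$, provided that $\varepsilon\le1/8$. For small $\kappa$, the $2m$ increments in (3.8) add up to at most $r^2$. The claim follows by induction.

In particular, $r(p^{2m})^2=h_{2m+1}\le Cr^2$. The second half of the cycle is the first half for the dual pair. The corresponding quantities $\tilde a_j,\tilde b_j,\tilde h_j$ therefore satisfy (3.7) and (3.8), and are at most $Cr^2$. In terms of the original pair, every block starts with $\rho_\lambda\le C(1\vee\lambda)r$.

*Step 2: the distances.* Over the values (1.1), the sum of $(1+\lambda^{-2})(1\vee\lambda)^2$ is at most $C4^m$. Also $(1+\eta)^{4m}\le6/5$ for small $\kappa$. By (B2),
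$$D(p^j)^2\le\tfrac65D^2+C\eta N^24^mr^2\qquad(0\le j\le4m).\tag{3.9}$$
This gives (3.6) and the last assertion of the proposition.

*Step 3: the gain.* Set $\tau=D^2/(N^24^m)+m\eta r^2$. At the largest step $\mu_m=2^m$, inequality (3.9) yields
$$a_m\le\frac{\|x^{m-1}-x^*\|^2}{N^24^m}\le C\tau.$$
By (3.8), $a_j\le C\tau$ for $m\le j\le2m+1$. In the same way, $\tilde a_j\le C\tau$ for $j\ge m$.

Moreover, $\tilde b_1=\omega_N(x^{2m})^2=a_{2m+1}$. By (3.8), $\tilde b_j\le C\tau$ for all $j$. The third inequality in (3.7) now gives
$$r(p')^2=\tilde h_{2m+1}\le C\tau+C\varepsilon r^2.$$
We fix $C_1$ and then take $\kappa$ small enough. This proves (3.5). ∎

**COROLLARY 3.6.** *Assume $(T_K)$. Starting from a state $p_0$, perform the cycles $m=1,2,\dots$ with blocks of types $(\lambda,N_m,\eta_m,\varepsilon_m)$. Suppose that $(N_m)$ is nondecreasing and that (3.4) holds in each cycle. Then the residual after $m$ cycles is at most $C3^{-m/2}(r(p_0)+D(p_0))$.*

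*Proof.* Let $\bar r_m$ and $\bar D_m$ be the values of $r$ and $D$ at the start of cycle $m$. Set $\Delta_m=\bar D_m^2/(N_m^24^m)$. Proposition 3.5 gives
$$\bar r_{m+1}^2\le\tfrac1{32}\bar r_m^2+C_1\Delta_m,\qquad\Delta_{m+1}\le\tfrac3{10}\Delta_m+C_1\kappa\,\bar r_m^2.$$
Hence the energy $\mathcal E_m=\bar r_m^2+30C_1\Delta_m$ satisfies $\mathcal E_{m+1}\le\mathcal E_m/3$. ∎

### 3.4. Proof of the theorems.

*Proof of Theorem 3.2.* By Proposition 3.4, condition (3.4) holds in every cycle when $C_2$ is large. By Corollary 3.6, $C\ell$ cycles suffice. Cycle $m$ has $4mN_m\le C(K^2m+Km^2)$ iterations, and we sum over $m$. ∎

*Proof of Theorem 3.1.* The sequence $(1/N_m)$ is nonincreasing and summable, so $m/N_m\to0$. Hence there is $m_0\ge2$, depending only on $K$ and $(N_m)$, such that for $m\ge m_0$ we have $N_{m+1}\le2N_m$ and Propositions 3.4 and 3.5 apply.

With $\bar r_m,\bar D_m$ as above, put $E_m=N_m2^m\bar r_m$. For $m\ge m_0$,
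$$E_{m+1}^2\le\tfrac12E_m^2+16C_1\bar D_m^2,\qquad\bar D_{m+1}^2\le\bar D_m^2+\frac{8C_1K}{N_m}E_m^2.$$
Therefore $M_m=\max(E_m^2,\,32C_1\bar D_m^2)$ satisfies
$$M_{m+1}\le\big(1+256C_1^2K/N_m\big)M_m.\tag{3.10}$$
By $(H_N)$, the product of these factors converges.

The map $(x_{k-1},u_{k-1})\mapsto p_k$ sends $(x^*,u^*)$ to $(x^*,u^*,0,0)$. It is Lipschitz, with a constant depending only on $\lambda_k$. This controls the cycles before $m_0$. Consequently, for all $m\ge2$, both $E_m$ and $\bar D_m$ are at most $\Gamma'(\|x_0-x^*\|+\|u_0-u^*\|)$, where $\Gamma'$ depends only on $K$ and $(N_m)$.

Since $r(p_{k_m})=\bar r_{m+1}$ and $\sigma_{k_m}\le6N_m2^m$, item (i) follows. Item (ii) follows from (2.1) and the bound on $\bar D_m$. ∎

*Remark 1.* With tuned steps, a local form of $(T_K)$ is enough. In cycle $m$, the condition is applied only to iterates. By Lemma 2.2 and Proposition 3.5, their residuals are at most $C_12^m\bar r_m\le C_1\sqrt{M_m}/N_m$. Take $N_m=N(m+2)^2$, with an integer $N\ge CK^2$ and $C$ large, and start from a state with $D\le R$ and $r\le R/N$. Then (3.10) holds from $m=1$ and gives $M_m\le CR^2$. By induction over the blocks, $(T_K)$ is needed only at states whose residual is at most $CR/N$.

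## 4. Convergence of the iterates.

Although the steps accumulate at both $0$ and $+\infty$, the whole sequence converges.

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, $(x_k)$ converges weakly to a minimizer of $\Theta$, and $(u_k)$ converges weakly to a minimizer of $G$.*

*Proof.* We check the two conditions of Lemma A.2. Let $k$ belong to a cycle $m\ge m_0$. By Proposition 3.5 and the rescaled Lemma 2.2, both $\|d_k\|$ and $\lambda_k\|w_k\|$ are at most $C_1(1\vee\lambda_k)\bar r_m$. Since $(E_m)$ is bounded,
$$\sum_{k_{m-1}<k\le k_m}\lambda_k\|d_k\|\big(\|w_k\|+\bar r_m\big)\le CN_m4^m\bar r_m^2=\mathcal O(1/N_m).\tag{4.1}$$

Let $z\in\operatorname{argmin}\Theta$, and apply Lemma 2.3 with $(X_0,W_0)=(z,0)$. By (4.1) and $(H_N)$, the positive increments of $\|x_k-z\|^2$ are summable. Hence $\lim_k\|x_k-z\|$ exists.

Next, at the start $j=k_{m-1}$ of each cycle, use $(T_K)$ to restart the comparison sequence of Lemma 2.3, with subgradient $w_j$ and at a point within $K\bar r_m$ of $x_j$. Throughout the cycle,
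$$W_k\in\partial\Theta(X_k),\qquad\|W_k\|\le\bar r_m,\qquad\|x_k-X_k\|^2\le K^2\bar r_m^2+\mathcal O(1/N_m).$$
So $W_k\to0$ and $x_k-X_k\to0$ strongly. The graph of $\partial\Theta$ is sequentially closed for weak-strong convergence. Every weak sequential cluster point of $(x_k)$ therefore minimizes $\Theta$, and Lemma A.2 applies.

The bound in (4.1) also holds for the sum of $\lambda_k^{-1}\|w_k\|(\|d_k\|+\bar r_m)$. The same argument then applies to $(u_k)$. ∎

## 5. Examples and comparison with earlier results.

### 5.1. Noncommuting linear operators.

Let $A,B$ be nonnegative self-adjoint operators, possibly unbounded, and let $f\in\mathcal H$. Take
$$\Phi(x)=\tfrac12\|A^{1/2}x\|^2-\langle f,x\rangle,\qquad\Psi(x)=\tfrac12\|B^{1/2}x\|^2,$$
with the value $+\infty$ outside the form domains.

**PROPOSITION 5.1.** *Let $K\ge1$. Suppose that for every $g\in\mathcal H$ there is $v\in\operatorname{dom}A\cap\operatorname{dom}B$ with*
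$$Av+Bv=g,\qquad\|Av\|\le K\|g\|,\qquad\|Bv\|\le K\|g\|.\tag{5.1}$$
*Then a Kuhn–Tucker pair exists and $(T_K)$ holds.*

*Proof.* The choice $g=f$ gives a Kuhn–Tucker pair. In a state, $u=-Bx$ and $w+f=A(x+d)+Bx$. Let $X$ solve $AX+BX=w+f$, so that $w\in\partial\Theta(X)$. For any $g$ and $v$ as in (5.1), symmetry gives
$$\langle X-x,g\rangle=\langle w+f,v\rangle-\langle x,Av+Bv\rangle=\langle d,Av\rangle\le K\|d\|\,\|g\|.$$
Thus $\|X-x\|\le K\|d\|$.

Now take $g=w$ in (5.1). Then $(x-v,\,u+Bv,\,d,\,0)$ is a state. Hence $d\in\partial G(u+Bv)$, and $\|Bv\|\le K\|w\|$. ∎

If $A+B$ is onto and $\langle Av,Bv\rangle\ge0$ on the common domain, then (5.1) holds with $K=1$.

For a concrete example, let $\Omega\subset\mathbb R^2$ be a bounded domain that is convex or of class $C^2$. Let $c_1,c_2$ be positive Lipschitz functions on $\overline\Omega$. On $L^2(\Omega)$, let $A$ and $B$ be the Friedrichs extensions of
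$$-\partial_1(c_1\partial_1\,\cdot)\qquad\text{and}\qquad-\partial_2(c_2\partial_2\,\cdot),$$
defined on $C_c^\infty(\Omega)$. Both domains contain $H^2\cap H_0^1$. By elliptic regularity [8, Chapters 2 and 3], $A+B$ is an isomorphism from $H^2\cap H_0^1$ onto $L^2$. Hence (5.1) holds.

Here $(\mathrm{DR})_{\lambda_k}$ is the alternating direction method for the Dirichlet problem. The proof above also gives $\|x-x^*\|\le K\|d\|+\|(A+B)^{-1}\|\,\|w\|$. With $N_m=m^2$, the $L^2$ error at the ends of the cycles is therefore $\mathcal O(2^{-k^{1/4}})$.

### 5.2. Separable convex programs.

Let $V$ be a subspace of $\mathbb R^n$ and let $c\in\mathbb R^n$. Consider
$$\min\Big\{\sum_{i=1}^n\varphi_i(x_i):\ x\in c+V\Big\},\tag{5.2}$$
with arbitrary proper lower semicontinuous convex functions $\varphi_i$. After the introduction of auxiliary variables, this class contains linear and convex quadratic programs, convex network flows, and regression problems with separable convex losses and penalties.

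Let $\Phi$ be the objective and $\Psi$ the indicator of $c+V$. An iteration then consists of $n$ scalar proximal steps and one fixed orthogonal projection.

For a positive diagonal matrix $\Lambda$, let $\Pi_\Lambda$ be the projector onto $V$ that is orthogonal for $\langle\Lambda\cdot,\cdot\rangle$. Stewart [20] proved that these projectors are uniformly bounded. Hence
$$\chi(V)=\sup_\Lambda\,\max\big(\|\Pi_\Lambda\|,\|I-\Pi_\Lambda\|\big)$$
is finite.

**PROPOSITION 5.2.** *If (5.2) has a Kuhn–Tucker pair, then $(T_K)$ holds with $K=\chi(V)$.*

*Proof.* Take a state, put $y=x+d$, and define
$$\phi(h)=\Phi(y+h)-\Phi(y)-\langle u+w,h\rangle.$$
This is a sum of nonnegative convex functions of one variable, each vanishing at $0$. For $\xi\in c+V$, the functions $\Theta(\xi)-\langle w,\xi\rangle$ and $\phi(\xi-y)$ differ by a constant. We must therefore find a minimizer $h$ of $\phi$ on $V-d$ with $\|h+d\|\le\chi(V)\|d\|$.

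Let $\phi_t$ be the Moreau envelope of $\phi$ with index $t>0$. Let $h_t$ minimize $\phi_t+\frac t2\|\cdot\|^2$ on $V-d$. This function is separable, and its coordinate derivatives are strictly increasing and vanish at $0$. So its gradient at $h_t$ equals $\Lambda h_t$ for some positive diagonal $\Lambda$. Optimality means that $\Lambda h_t\in V^\perp$, that is, $\Pi_\Lambda h_t=0$. Since $h_t+d\in V$,
$$\|h_t+d\|=\|\Pi_\Lambda d\|\le\chi(V)\|d\|.$$

Let $h$ be a cluster point of $h_t$ as $t\to0$. For $h'\in V-d$ and $t\le s$,
$$\phi_s(h_t)\le\phi_t(h_t)\le\phi(h')+\tfrac t2\|h'\|^2.$$
Letting $t\to0$ and then $s\to0$ gives $\phi(h)\le\phi(h')$. This proves the first inequality in $(T_K)$.

The argument is unchanged if a linear function is added to $\Psi$. It therefore applies to the dual pair, which consists of the separable function $\Phi^*$ and the indicator of $V^\perp$ plus a linear function. The weighted projectors onto $V^\perp$ are the matrices $I-\Pi_{\Lambda^{-1}}^{\top}$. Hence $\chi(V^\perp)=\chi(V)$, and the second inequality follows. ∎

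For (5.2), the constants in Theorem 3.1(i) and Theorem 3.2 are thus uniform over all the functions $\varphi_i$ and all $c$.

### 5.3. Comparison with earlier results.

- **General splitting theory.** With a constant step, the Douglas–Rachford residual is $o(k^{-1/2})$ [4]. Its accelerated form has residual $\mathcal O(1/k)$ [12]. Linear rates, such as those in [5, 7], rely on strong convexity or error bounds, and depend on the conditioning of the objective. The variable-step theorem of [14] assumes steps in a compact subinterval of $(0,+\infty)$ with summable increments. Online adaptation of the scaling is studied in [23].

- **Alternating direction methods.** Cycles of geometric steps go back to Peaceman and Rachford [17] and Douglas and Rachford [6], and the idea behind (1.1) is theirs. Their analysis diagonalizes the two operators simultaneously. Birkhoff and Varga [2] showed how restrictive this commutativity is. Partial noncommutative results for linear problems are in [9, 18, 21]. Proposition 5.1 replaces commutativity by the regularity estimate (5.1). For commuting operators the classical bound remains sharper, with two logarithmic factors instead of three.

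- **Proximity and scaling.** Proposition 5.2 is a proximity theorem, in the spirit of Hochbaum and Shanthikumar [11], who combine proximity with scaling and solve linear programs as subproblems. Cole, Hertrich, Tao, and Végh [3] use proximity to construct a first-order method for linear programming. Its complexity is polynomial in the dimension and in condition measures of the constraint matrix, and logarithmic in the other data. We obtain a guarantee of this kind for all separable convex objectives, by choosing only the steps of a standard algorithm.

- **Approximation of the flow.** Lions and Mercier [13] related splitting iterations to the evolution equation governed by the sum. Lemma 2.3 is a quantitative comparison of this type, with a constant independent of the step. This uniformity is what permits time scaling.

## 6. A variant with nearly optimal dependence on $K$.

Proposition 3.5 applies to any procedure that produces blocks. We now construct blocks with $N$ of order $K$ instead of $K^2$. Each one approximates a step of Rockafellar's proximal method of multipliers [19]. We describe the case $\lambda=1$; the general case is obtained by scaling.

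On $\mathcal H\times\mathcal H$, define
$$\mathcal A=\partial\Psi\times\partial\Phi^*,\qquad L(x,a)=(a,-x),\qquad\mathcal M=\mathcal A+L.$$
The operator $\mathcal M$ is maximally monotone. States correspond to points $(z,v)$ of its graph through $z=(x,u+w)$ and $v=(w,d)$. For a maximally monotone $\mathcal T$, write $J_{\mathcal T}=(I+\mathcal T)^{-1}$ and $R_{\mathcal T}=2J_{\mathcal T}-I$.

Given a state $(z,v)$ and an integer $N\ge1$, set $\mathcal B\zeta=L\zeta+(\zeta-z)/N$ and $n=\lceil5N\ln(2N)\rceil$. Compute
$$(\mathrm{PR})_N\qquad\begin{cases}s_0=z+v-Lz,\qquad s_{i+1}=R_{\mathcal B}R_{\mathcal A}s_i\quad(0\le i<n),\\ z'=J_{\mathcal A}s_n,\qquad v'=s_n-z'+Lz'.\end{cases}$$
The output $(z',v')$ is a state. Each evaluation of $J_{\mathcal A}$ uses one proximal step on $\Psi$ and, by Moreau's identity, one on $\Phi$. The map $R_{\mathcal B}$ is explicit, since $L^2=-I$.

**THEOREM 6.1.** *Assume $(T_K)$, and take $N_m=\lceil C_3Km\rceil$, where $C_3$ is a large enough universal constant. Start from a state $p_0$. For each step $\lambda$ of cycle $m$, apply $(\mathrm{PR})_{N_m}$ once to the pair scaled by $\lambda$. With $\ell$ as in Theorem 3.2, a state with $r\le\delta$ is reached after at most*
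$$CK\ell^3\ln(2K\ell)$$
*proximal steps.*

*Proof.* We show that, for $N\ge16K$, the procedure $(\mathrm{PR})_N$ is a block of type $(1,N,\eta,\varepsilon)$ with $\eta=16K/N$ and $\varepsilon=108(K/N)^2$. Corollary 3.6 then applies when $C_3$ is large. Since cycle $m$ costs at most $CKm^2\ln(2Km)$ proximal steps, the theorem follows.

Put $\rho=\|v\|$, $\hat z=J_{N\mathcal M}z$, and $\hat v=(z-\hat z)/N$. Then $(\hat z,\hat v)$ is a state, and monotonicity gives $\|\hat v\|\le\rho$. The point $\hat s=\hat z+\hat v-L\hat z$ is fixed by $R_{\mathcal B}R_{\mathcal A}$. It satisfies $J_{\mathcal A}\hat s=\hat z$ and $\|s_0-\hat s\|\le4N\rho$.

Since $L$ is a skew isometry, the square of the Lipschitz constant of $R_{\mathcal B}$ is
$$\frac{1+(1-1/N)^2}{1+(1+1/N)^2}\le1-\frac4{5N}.$$
Hence $\|s_n-\hat s\|\le\rho/N$, and
$$\|z'-\hat z\|\le\rho/N,\qquad\|v'-\hat v\|\le2\rho/N.\tag{6.1}$$

Now let $X=\operatorname{prox}_{N\Theta}(x)$ and $U=\operatorname{prox}_{NG}(u)$. The components of the state $(\hat z,\hat v)$ satisfy
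$$\hat x=x-N\hat w,\qquad\hat u=u-N\hat d+(w-\hat w).$$
By $(T_K)$, there are $e,e^*$ with $\|e\|\le K\rho$ and $\|e^*\|\le3K\rho$ such that
$$\hat w\in\partial\Theta(x-N\hat w+e),\qquad\hat d\in\partial G(u-N\hat d+e^*).$$
The first inclusion means that $N\hat w=(I-\operatorname{prox}_{N\Theta})(x+e)$, and similarly for the second. By nonexpansiveness,
$$\|N\hat w-(x-X)\|\le K\rho,\qquad\|N\hat d-(u-U)\|\le3K\rho.\tag{6.2}$$
With (6.1), this gives $\|x'-X\|\le8K\rho$ and $\|u'-U\|\le8K\rho$.

By Lemma A.1, $\omega_s(X)\le\|x-X\|/N\le\omega_N(x)$. We also have $\omega_s(X)\le\omega_s(x)$. Indeed, applying $\operatorname{prox}_{N\Theta}$ to $x$ and to a comparison point increases neither their distance nor the norm of the subgradient. Therefore
$$\omega_s(x')\le\omega_{s\vee N}(x)+8K\rho/s,\qquad\|x'-x^*\|\le\|x-x^*\|+8K\rho,$$
and likewise for $u'$. The inequality $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$, valid for $\eta\le1$, gives (B1) and (B2).

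Finally, (6.1), (6.2), and Lemma A.1 yield
$$\|v'\|\le\omega_N(x)+\omega_N^*(u)+6K\rho/N.$$
Squaring gives (B3). ∎

## 7. Lower bounds.

### 7.1. Limits of step size schedules.

**PROPOSITION 7.1.** *Let $\lambda_1,\dots,\lambda_k>0$ be prescribed. Let $\mathcal R_k$ be the supremum of $r(p_k)$ for $(\mathrm{DR})_{\lambda_k}$, over the pairs on $\mathbb R$ satisfying $(T_1)$ and the starting points at distance $1$ from a Kuhn–Tucker pair. Then*
$$\mathcal R_k\ge\frac{e^{-2}}{1\vee\min\big(\sum_j\lambda_j,\ \sum_j\lambda_j^{-1}\big)}\qquad\text{and}\qquad\mathcal R_k\ge e^{-3\sqrt k}.$$

*Proof.* Take $\Phi(x)=\Psi(x)=\mu x^2/2$ with $\mu>0$. By Proposition 5.1, $(T_1)$ holds. Start from $x_0=(1+\mu^2)^{-1/2}$ and $u_0=-\mu x_0$. With $t_j=\lambda_j\mu$, a direct computation gives
$$x_j=\frac{1+t_j^2}{(1+t_j)^2}\,x_{j-1},\qquad w_k-\mu d_k=2\mu x_k.$$
Since $\ln\frac{(1+t)^2}{1+t^2}\le2\min(t,1/t)$, we obtain
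$$r(p_k)\ge\min(\mu,1/\mu)\,\exp\Big(-2\sum_j\min(t_j,1/t_j)\Big).$$
The choices $1/\mu=1\vee\sum_j\lambda_j$ and $\mu=1\vee\sum_j\lambda_j^{-1}$ prove the first bound.

For the second, note that $\int_0^\infty\min(t,1/t)\,dt/t=2$. Averaging over $\ln\mu\in[-T,T]$, we find $\mu$ for which the sum in the exponent is at most $k/T$. It remains to take $T=\sqrt{2k}$. ∎

Thus the order $1/\sigma_k$ in Theorem 3.1(i) is sharp in the worst case. A monotone schedule has worst-case residual at least of order $1/k$. No prescribed schedule guarantees $\mathcal O(\exp(-k^\gamma))$ uniformly over the class when $\gamma>1/2$.

### 7.2. The cost of weak transversality.

The next result applies to every deterministic method. Its proof uses the resisting oracle technique of Nemirovski and Yudin [15]. Chains split between proximal oracles also appear in Woodworth and Srebro [22].

**THEOREM 7.2.** *Let $\dim\mathcal H=+\infty$ and $K\ge2$. Consider a deterministic method that makes $n$ calls to $\operatorname{prox}_{\lambda\Phi}$ or $\operatorname{prox}_{\lambda\Psi}$, at adaptively chosen points and steps, and returns a point $x$. There is a pair satisfying $(T_K)$, with a Kuhn–Tucker pair $(x^*,0)$ and $\|x^*\|=1$, such that every state with first component $x$ satisfies*
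$$r\ge K^{-1}e^{-4n/K}.$$

*Proof.* Set $q=(K-1)/(K+1)$, so that $q\ge e^{-4/K}$. Given an orthonormal sequence $(f_i)_{i\ge1}$ with closed span $F$, put $f_0=0$ and define
$$x^*=\sqrt{1-q^2}\,\sum_{i\ge1}q^{i-1}f_i,\qquad(T\xi)_i=\langle\xi,f_i-qf_{i-1}\rangle.$$
The map $T:\mathcal H\to\ell^2$ vanishes on $F^\perp$. It is an isomorphism on $F$, with norm at most $1+q$ and inverse of norm at most $1/(1-q)$.

Let $\Phi$ be the indicator of the set where the odd coordinates of $T(\xi-x^*)$ vanish. Let $\Psi$ be the indicator of the set where the even coordinates vanish. Then $\Theta$ is the indicator of $x^*+F^\perp$, and $(x^*,0)$ is a Kuhn–Tucker pair.

We check $(T_K)$. In a state, $u+w=T^*\alpha$ and $-u=T^*\beta$, where $\alpha$ is supported on odd indices and $\beta$ on even indices. Hence $w=T^*(\alpha+\beta)\in F$, and
$$\|u\|\le(1+q)\|\alpha+\beta\|\le K\|w\|.$$
Since $(x,0,d,0)$ is also a state, $d\in\partial G(0)$. This gives the second inequality in $(T_K)$.

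Next, $(\partial\Theta)^{-1}(w)=x^*+F^\perp$. The even coordinates of $T(x-x^*)$ vanish, and its odd coordinates are those of $-Td$. Thus
$$\operatorname{dist}(x,x^*+F^\perp)\le K\|d\|,\tag{7.1}$$
which is the first inequality.

We now choose the $f_i$ while the method runs. After the $i$th query point is announced, choose a unit vector $f_i$ orthogonal to $f_1,\dots,f_{i-1}$ and to the first $i$ query points. At the end, choose the remaining vectors orthogonal to all the queries and to $x$.

Only the first coordinate of $Tx^*$ is nonzero. Apart from the condition on the first coordinate, each of the two sets is therefore defined by homogeneous equations on disjoint pairs of consecutive coordinates. The $i$th query has no component along $f_j$ for $j\ge i$, so its projection on either set is determined by $f_1,\dots,f_i$. The construction is thus consistent.

Finally, $x\perp f_j$ for $j>n$, which gives $\operatorname{dist}(x,x^*+F^\perp)\ge q^n$. We conclude by (7.1). ∎

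At least $\frac K4\ln\frac1{K\delta}$ proximal steps are therefore needed to guarantee $r\le\delta$. For $\delta\le1/(2K)$, this matches Theorem 6.1 up to logarithmic factors. Taking $K=2n$ shows that, without a bound on $K$, no deterministic method has worst-case residual better than order $1/n$, whatever its step sizes.

## 8. Perspectives.

For prescribed steps, Theorem 3.1 reaches every exponent $\gamma<1/3$, and Proposition 7.1 excludes $\gamma>1/2$. We do not know the optimal exponent under $(T_K)$.

Our universal constants are large, and the results assume exact proximal mappings. They make no claim about the practical speed of the schedule (1.1). A rule that changes the step in response to the observed residuals may allow much shorter blocks.

Condition (5.1) can fail for rough coefficients or reentrant corners. Proposition 3.5 uses $(T_K)$ only through (2.3) and otherwise relies on the block inequalities, so weaker regularity may suffice. It would also be useful to extend the analysis to more than two functions, and to splittings that contain an explicit gradient step.

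## Appendix A. Auxiliary results.

The first lemma follows from an inequality of Güler [10]. We include the proof.

**LEMMA A.1.** *Let $X_0\in\mathcal H$, $X_k=\operatorname{prox}_{\lambda_k\Theta}(X_{k-1})$, $W_k=(X_{k-1}-X_k)/\lambda_k$, and $t_k=\sum_{j\le k}\lambda_j$. Then $\|W_n\|\le\omega_{t_n}(X_0)$ for all $n\ge1$.*

*Proof.* Fix $W\in\partial\Theta(X)$. Set $\mathcal V_0=\|X_0-X\|^2$ and, for $k\ge1$,
$$\mathcal V_k=t_k^2\|W_k\|^2+2t_k\big(\Theta(X_k)-\Theta(X)\big)+\|X_k-X\|^2.$$
By convexity,
$$\|X_{k-1}-X\|^2\ge\|X_k-X\|^2+2\lambda_k\big(\Theta(X_k)-\Theta(X)\big)+\lambda_k^2\|W_k\|^2.$$
For $k\ge2$, we also have $\Theta(X_{k-1})\ge\Theta(X_k)+\lambda_k\|W_k\|^2$ and $\|W_{k-1}\|\ge\|W_k\|$. These inequalities give $\mathcal V_k\le\mathcal V_{k-1}$ for all $k\ge1$.

Since $\Theta(X_n)-\Theta(X)\ge\langle W,X_n-X\rangle$, we have $\mathcal V_n\ge t_n^2(\|W_n\|^2-\|W\|^2)$. Thus
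$$\|W_n\|^2\le\|W\|^2+\|X_0-X\|^2/t_n^2,$$
and we take the infimum over $(X,W)$. ∎

**LEMMA A.2** (Opial [16]). *Let $S\subset\mathcal H$ be nonempty. Suppose that $\|x_k-z\|$ converges for each $z\in S$, and that $S$ contains all weak sequential cluster points of $(x_k)$. Then $(x_k)$ converges weakly to an element of $S$.*

## REFERENCES

[1] H. Attouch, Z. Chbani, and H. Riahi, *Fast proximal methods via time scaling of damped inertial dynamics*, SIAM J. Optim., 29 (2019), pp. 2227–2256.

[2] G. Birkhoff and R. S. Varga, *Implicit alternating direction methods*, Trans. Amer. Math. Soc., 92 (1959), pp. 13–24.

[3] R. Cole, C. Hertrich, Y. Tao, and L. A. Végh, *A first order method for linear programming parameterized by circuit imbalance*, in Integer Programming and Combinatorial Optimization (IPCO), Springer, 2024.

[4] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

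[5] L. Ding, H. Lu, and J. Yang, *On the Local Linear Convergence of Operator Splitting Methods for Conic Programming*, preprint, arXiv:2608.16054, 2026.

[6] J. Douglas and H. H. Rachford, *On the numerical solution of heat conduction problems in two and three space variables*, Trans. Amer. Math. Soc., 82 (1956), pp. 421–439.

[7] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[8] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[9] W. H. Guilinger, *The Peaceman–Rachford method for small mesh increments*, J. Math. Anal. Appl., 11 (1965), pp. 261–277.

[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[11] D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM, 37 (1990), pp. 843–862.

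[12] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

[13] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[14] D. A. Lorenz and Q. Tran-Dinh, *Non-stationary Douglas–Rachford and alternating direction method of multipliers: Adaptive step-sizes and convergence*, Comput. Optim. Appl., 74 (2019), pp. 67–92.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.

[17] D. W. Peaceman and H. H. Rachford, *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28–41.

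[18] C. Pearcy, *On convergence of alternating direction procedures*, Numer. Math., 4 (1962), pp. 172–176.

[19] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[20] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[21] O. B. Widlund, *On the rate of convergence of an alternating direction implicit method in a noncommutative case*, Math. Comp., 20 (1966), pp. 500–515.

[22] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Adv. Neural Inf. Process. Syst. 29, 2016.

[23] W. Zhang, W. Gao, and M. Udell, *Operator Splitting Methods with Online Scaling*, preprint, arXiv:2609.10732, 2026.
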